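# The Cost of Learning How to Separate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sep-identifier reads examples of two sets from a class of disjoint sets and has to find, in the limit, a program separating them. Jain and Stephan determined the implications between five constraints on such a learner: being confident, conservative, set-driven or Popperian, and converging to a total function. The question studied here is which constraints a single learner can meet together, and with how many mind changes.

The answer is a complete characterization. The cost of a combination of constraints is the least number of mind changes with which it can be met. If there is no such number, the cost records whether it can be met confidently, only in the limit, or not at all. An assignment of costs to all combinations is realized by some class if and only if it satisfies eight explicit conditions, and the class can then be built from recursive sets. Three consequences are the following.

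(1) There is a class for which any two of conservativeness, set-drivenness and totality of the final hypothesis can be had with one mind change, while no learner achieves all three.

(2) Both major separations of Jain and Stephan hold with a single mind change, and neither holds with none.

(3) The 32 conjunctions of the five constraints occur in exactly 195 patterns.

## 1 Introduction

Suppose that a learner is shown more and more members of two disjoint sets and has to settle on a rule which tells them apart. The rule need not describe either set. This variant of Gold's identification in the limit [5] was introduced by Jain and Stephan [6] under the name *sep-identification*. It is a special case of learning an extension of a partial function, in the sense of Blum and Blum [2].

One may ask more of the learner than eventual success. A conservative learner [1] does not replace a hypothesis which fits the data. A set-driven learner ignores order and repetitions. A confident learner converges on every input. A Popperian learner conjectures only total functions, and a recsep-identifier at least ends with one.

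The main result of Jain and Stephan [6, Theorem 9] says that Popperian sep-identifiability implies conservative, set-driven and recsep-identifiability, and that no other implication holds. For each of the five criteria they give a class of recursive sets which fails it and satisfies every criterion not implying it. The hard cases are a class with a confident conservative recsep-identifier but no set-driven learner [6, Theorem 15], and a class with a confident set-driven recsep-identifier but no conservative learner [6, Theorem 16].

That theorem does not tell whether constraints which can be met separately can be met by one learner. It also does not tell what a constraint costs when it can be met. Theorem 5 below answers both questions, by describing every possible assignment of mind change complexities to the combinations of constraints.

Here are some instances. A class may have a conservative learner and a set-driven learner, each making one mind change, while a learner which is both needs exactly 17 mind changes, or any other prescribed positive number, or does not exist. On the other hand, some combinations are forced. If there are a set-driven learner and a recsep-identifier, neither of which makes a mind change, then there is a conservative set-driven recsep-identifier.

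Related questions have been studied for learning languages. Lange and Zeugmann [9] and Kinber and Stephan [7] investigated trade-offs between monotonicity constraints and mind changes. Kötzing and Palenta [8] gave a map of the relations between nine constraints. The situation there is different, since set-driven language learners can always be made conservative [7]. The technical report accompanying [6], which treats further notions, was not available for comparison, and no priority is claimed for the elementary conditions (1), (2) and (5)–(7) of Theorem 5.

**Notation.** Let $\varphi$ be an acceptable numbering of the partial-recursive functions and $\langle\cdot,\cdot\rangle$ a recursive pairing function. For $a\in\mathbb N$, let $\bar a=1$ if $a=0$ and $\bar a=0$ otherwise.

A pair $(L,L')$ of disjoint sets is identified with the partial function which is $0$ on $L$ and $1$ on $L'$. Partial functions are identified with their graphs. A *datum* is a pair $(x,b)$ with $b\in\{0,1\}$. The letters $D,E,F$ denote finite $\{0,1\}$-valued functions, and $D+d$ means $D\cup\{d\}$. An index $i$ is *consistent* with $D$ if $D\subseteq\varphi_i$. It is *correct* for $\psi$ if $\psi\subseteq\varphi_i$ and $\varphi_i$ takes no values other than $0$ and $1$.

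**Definition 1** [6] (a) A *doubletext* for $\psi$ consists of two infinite lists, its *sides*, which are read in parallel. They enumerate $\psi^{-1}(0)$ and $\psi^{-1}(1)$, with repetitions and pauses $\#$ allowed.

(b) A *sequence* $\sigma$ is a finite initial segment of a doubletext, and $\mathrm{content}(\sigma)$ is the finite function presented in it. The sequence $\sigma(x,b)$ has one more step, showing $x$ on side $b$ and a pause on the other side. The sequence $\sigma\#$ has one more pause on both sides.

(c) A *learner* is a total recursive map from sequences to $\mathbb N\cup\{?\}$. It *learns* $\psi$ if on every doubletext for $\psi$ its outputs converge to an index correct for $\psi$. It *sep-identifies* a class $\mathcal C$ of pairwise disjoint sets if it learns $(L,L')$ for all distinct $L,L'\in\mathcal C$.

## 2 The Costs of Separation

The five criteria are those of [6, Definition 4]. Four of them are given letters.

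**Definition 2** Let $M$ be a learner.

(P) $M$ is *Popperian* if every index it outputs is an index of a total function.

(V) $M$ is *conservative* if $M(\tau)\in\{M(\sigma),?\}$ whenever $\tau$ extends $\sigma$ and $M(\sigma)$ is an index consistent with $\mathrm{content}(\tau)$.

(S) $M$ is *set-driven* if $M(\sigma)$ depends only on $D=\mathrm{content}(\sigma)$. It is then written $M(D)$.

(R) $M$ is a *recsep-identifier* for $\psi$ if it learns $\psi$ and all its final hypotheses on $\psi$ are indices of total functions.

Finally, $M$ is *confident* if it converges, possibly to $?$, on every doubletext.

Subsets of $\{P,V,S,R\}$ are written as words, such as $VS$. An *$X$-learner* is a learner with all the properties in $X-\{R\}$. It *$X$-learns* $\psi$ if it learns $\psi$ and, in case $R\in X$, is a recsep-identifier for $\psi$. The term *$X$-sep-identifies* is used accordingly.

Following Case and Smith [3], a *mind change* is a step from an index to a different output. A step from $?$ to an index is not counted. A bound on the mind changes on $\psi$, or on $\mathcal C$, refers to all doubletexts for $\psi$, or for pairs of distinct members of $\mathcal C$.

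**Definition 3** Order the possible costs as
$$0<1<2<\dots<\mathrm{conf}<\mathrm{lim}<\infty .$$
The *cost* $c_{\mathcal C}(X)$ is the least $k\in\mathbb N$ such that some learner $X$-sep-identifies $\mathcal C$ with at most $k$ mind changes. If there is no such $k$, the cost is $\mathrm{conf}$ if a confident learner $X$-sep-identifies $\mathcal C$, it is $\mathrm{lim}$ if only non-confident learners do, and it is $\infty$ if no learner does.

The next lemma justifies this order. Call a learner *$n$-limited* if it is confident and, along every sequence, its list of outputs with the symbols $?$ deleted changes fewer than $n$ times.

**Lemma 4** *From $X$, an $X$-learner $M$ and $k\in\mathbb N$ one can compute a $(k+1)$-limited $X$-learner $N$ with the following property. If $M$ makes at most $k$ mind changes on $\psi$, then $N$ agrees with $M$ on all doubletexts for $\psi$.*

**Proof.** If $S\notin X$, let $N(\sigma)={?}$ when $M$ makes more than $k$ mind changes along $\sigma$. If $S\in X$, let $N(\sigma)={?}$ when $M$ does so along some sequence whose content is included in $\mathrm{content}(\sigma)$. The latter test is decidable, because only the finitely many strictly increasing chains of contents matter. In all other cases let $N(\sigma)=M(\sigma)$.

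Replacing outputs by $?$ preserves (P) and (V), and the second test preserves (S). Along any doubletext, $N$ copies $M$ on an initial part with at most $k$ mind changes, and outputs $?$ from then on if that part is finite. So $N$ is $(k+1)$-limited. Every sequence with content included in $\psi$ extends to a doubletext for $\psi$, which gives the last claim. ∎

The main result can now be stated.

**Theorem 5** *Let $f$ assign a cost to every subset of $\{P,V,S,R\}$. There is a class $\mathcal C$ of pairwise disjoint sets with $c_{\mathcal C}=f$ if and only if the following conditions hold.*

1. *If $X\subseteq Y$ then $f(X)\le f(Y)$.*
2. *$f(PVR)=f(P)$, $f(PSR)=f(PS)$ and $f(PVSR)=f(PVS)$.*
3. *If $f(P)\le\mathrm{lim}$ then $f(PVS)\le\mathrm{lim}$.*
4. *If $f(PS)\le\mathrm{conf}$ then $f(PVS)\le\mathrm{conf}$.*
5. *If $f(X)=0$ then $f(X\cup\{V\})=0$.*
6. *If $f(\emptyset)=0$ then $f(VS)\le\mathrm{lim}$.*
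7. *If $f(R)=0$ then $f(SR)\le\mathrm{lim}$.*
8. *If $f(R)=f(S)=0$ then $f(VSR)\le\mathrm{lim}$.*

*When they hold, $\mathcal C$ can be chosen to consist of recursive sets.*

**Corollary 6** *For every non-empty $X\subseteq VSR$ there is a class of recursive sets which is not $X$-sep-identifiable, but which for each $a\in X$ is $(VSR-\{a\})$-sep-identified by a confident learner with at most one mind change. For $X=V$ and $X=S$, no such class can be sep-identified without a mind change.*

**Proof.** Let $f(Y)=\infty$ if $X\subseteq Y$ or $P\in Y$, and $f(Y)=1$ otherwise. Apply Theorem 5 and Lemma 4. The last claim follows from (5) and (6). ∎

The cases $X=S$ and $X=V$ sharpen Theorems 15 and 16 of [6]. The other separations in [6, Theorem 9] come from $X=R$, from the constant function $\mathrm{lim}$, and from the function which is $\infty$ on the sets containing $P$ and $0$ elsewhere.

The *pattern* of a class is the set of those conjunctions of the five criteria which are met by a single learner sep-identifying the class.

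**Corollary 7** *Exactly 195 patterns occur.*

**Proof.** The pattern of $\mathcal C$ carries the same information as the function $\max(c_{\mathcal C},\mathrm{conf})$. By Theorem 5, the functions arising in this way are those with values in $\{\mathrm{conf},\mathrm{lim},\infty\}$ which satisfy (1)–(4). Recall that the Boolean cubes of dimensions 2, 3 and 4 have 6, 20 and 168 downward closed subsets.

- If $f(P)=\infty$, then $f$ is an arbitrary monotone map on the subsets of $VSR$. This amounts to two nested downward closed subsets of the 3-cube, that is, to one of the 4-cube. There are 168 choices.
- If $f(P)=\mathrm{lim}$, the value $\infty$ does not occur. There are 20 choices.
- If $f(P)=\mathrm{conf}$ and $f(PS)=\mathrm{lim}$, only the values at $S,VS,SR,VSR$ remain to be chosen. There are 6 choices.
- If $f(PS)=\mathrm{conf}$, then $f$ is constant. ∎

The rest of the paper proves Theorem 5, beginning with necessity. In the next two proofs, a *target* is a pair of distinct members of the class.

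**Proposition 8** *Every cost function satisfies (1)–(5).*

**Proof.** Condition (1) is immediate. Condition (5) follows from Lemma 4, since a 1-limited learner is conservative. For the remaining conditions let $M$ be Popperian, and let $\hat\imath$ be an index, computed from $i$, of $\min(1,\varphi_i)$.

*Condition (2).* The final hypotheses of $M$ are total, so it suffices to make $M$ conservative at no extra cost. Let $N$ start with $?$ and repeat its previous output, with one exception. If that output is $?$ or inconsistent with the data, and $M$ currently outputs an $i$ such that $\hat\imath$ is consistent, then $N$ switches to $\hat\imath$.

These tests are decidable, and $N$ is a $PV$-learner. Each hypothesis of $N$ comes from a different index of $M$. Hence $N$ converges when $M$ does, and makes at most $k$ mind changes when $M$ does. If $M$ converges to a correct index, the last hypothesis of $N$ is correct, as otherwise it would be replaced.

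*Conditions (3) and (4).* Both use Gold's identification by enumeration [5], and (3) is from [6]. Enumerate all sequences as $\sigma_0,\sigma_1,\dots$. Let $p_j=\hat\imath$ if $M(\sigma_j)=i\in\mathbb N$, and let $p_j$ be an index of the zero function if $M(\sigma_j)={?}$.

For (3), interleave this list with indices of the characteristic functions of all finite sets, and output the first member consistent with the data.

For (4), let $M$ also be set-driven and confident, and let $b(D)$ be the least $j$ with $M(\sigma_j)=M(D)$. Let $N(D)=p_j$ for the least $j\le b(D)$ such that $p_j$ is consistent with $D$. If there is none, let $N(D)={?}$. The first consistent member of the list remains the first as long as it remains consistent, so $N$ is a $PVS$-learner. On every doubletext $b(D)$ converges and the least consistent position never decreases. Hence $N$ is confident. On a target, the limit of $b(D)$ is the position of a correct index, so $N$ converges to a correct index. ∎

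The next proof builds the small data into the hypothesis and generalizes only on larger arguments. A similar device is used for set-driven language learners by Doskoč and Kötzing [4].

**Proposition 9** *Every cost function satisfies (6)–(8).*

**Proof.** Let $M$ sep-identify the class without mind changes. For (7) and (8), let it be a recsep-identifier. Call $(F,i)$ a *certificate* if $M$ outputs the index $i$ on some sequence with content $F$. Every target includes the first component of some certificate. Conversely, if a target includes $F$, then $i$ is correct for it, and in cases (7) and (8) the function $\varphi_i$ is total.

Fix an effective enumeration of the certificates. Say that a partial function is *certified at time $t$* if it includes $F$ for some certificate $(F,i)$ enumerated within $t$ steps. The index of the first such certificate is its *certified index* at time $t$.

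*Conditions (6) and (7).* On input $D$, look for the least $t\in\mathrm{dom}(D)$ such that the restriction of $D$ to $[0,t]$ is certified at time $t$, say with index $i$. Output an index, computed from that restriction and from $i$, of the function which equals $D$ on $[0,t]$ and $\varphi_i$ above $t$. This function is undefined on $[0,t]-\mathrm{dom}(D)$. If there is no such $t$, output a canonical index of $D$.

This learner is set-driven. Suppose that its hypothesis on $D$ is consistent with $D'\supseteq D$. In the first case $D'$ and $D$ coincide on $[0,t]$, and in the second case $D'=D$. So the learner is conservative.

Apply the search for $t$ to a target $\psi$. If it succeeds, the output is fixed and correct once all of $\psi$ on $[0,t]$ has appeared. If it fails, $\psi$ is finite and the output on $\psi$ is correct. This proves (6). For (7), put the value $0$ on $[0,t]-\mathrm{dom}(D)$ in the first case and on $\mathbb N-\mathrm{dom}(D)$ in the second.

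*Condition (8).* By Lemma 4, the class also has a 1-limited set-driven learner $M'$. The idea is to use its hypothesis to predict the values of missing data, and to fill the gaps with the opposite values. Define $N(D)$ as follows.

1. If $M'(D)={?}$, output $?$. Otherwise let $j=M'(D)$. Let $G_t$ consist of the data $(x,b)$ with $x\le t$ for which $\varphi_j(x)=b$ within $t$ steps.
2. Let $m=\max(\mathrm{dom}(D)\cup\{0\})$. If $D\cup G_m$ is not a function, output $?$.
3. Let $t$ be least such that $D(t)=1$ and $D\cap G_t$ is certified at time $t$, and let $i$ be the certified index. If there is no such $t$, let $t=\max(D^{-1}(1)\cup\{0\})$ and let $i$ be a fixed index of the zero function.
4. Output an index, computed from $i$ and the string $\eta(0)\dots\eta(t)$, of
$$\eta(x)=\begin{cases}
G_t(x)&\text{if }x\in\mathrm{dom}(G_t)\cap\mathrm{dom}(D);\\
1-G_t(x)&\text{if }x\in\mathrm{dom}(G_t)-\mathrm{dom}(D);\\
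1&\text{if }x\le t,\ x\notin\mathrm{dom}(G_t)\text{ and }(x,1)\in D;\\
0&\text{for all other }x\le t;\\
\varphi_i(x)&\text{if }x>t.
\end{cases}$$

$N$ is set-driven. To see that it is conservative, let $D\subseteq D'\subseteq\eta$ and $N(D')\ne{?}$. Then $M'(D')=j$ because $M'$ is 1-limited, and $D'\cup G_t$ is a function by step 2. It follows from the definition of $\eta$ that $D'-D$ has no argument in $\mathrm{dom}(G_t)$ and no datum $(x,1)$ with $x\le t$. If the search in step 3 failed for $D$, then $D'-D$ has no datum with value $1$ at all. In either case $D'$ yields the same $t$, $i$ and string as $D$, so $N(D')=N(D)$.

On a target $\psi$, the index $j$ is eventually correct, and then steps 1 and 2 do not output $?$. If the search in step 3 succeeds for $\psi$, the output is fixed, total and correct once all of $\psi$ on $[0,t]$ has appeared. Otherwise $\psi^{-1}(1)$ is finite, since $\psi\cap G_t$ is certified at time $t$ for all large $t$. The default in step 3 then gives the same conclusion. ∎

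## 3 Diagonalizing Against a Single Learner

Call $\psi$ *anchored* if it is $\{0,1\}$-valued, $\psi(0)=0$, $\psi(1)=1$, and the sets $\psi^{-1}(0)$ and $\psi^{-1}(1)$ are recursive. Its *weight* is the number of $x>1$ with $\psi(x)=1$. Let $[D]$ be a canonical index of the characteristic function of $D^{-1}(1)\cup\{1\}$, depending only on this set.

The *reduced* sets are $P$, $PS$, $PVS$ and the eight subsets of $VSR$. A function satisfying (1) and (2) is determined by its values on the reduced sets.

Each of the next three results constructs a function $\psi$ on which a given opponent $O$ fails. The phrase "*$\psi$ has a $Z_k$-learner*" has the following meaning. From a program for $O$ and the stated parameters one can compute a program for a $Z$-learner. This is a $Z$-learner whatever $O$ does, even if $O$ is partial. Under the stated hypotheses, it $Z$-learns $\psi$ with at most $k$ mind changes.

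A number chosen in a construction is *fresh* if it exceeds 2, all numbers chosen earlier, and the number of computation steps performed so far. By simulating $y$ steps, one can therefore decide whether $y$ is ever chosen and, if so, find the state of the construction at that moment.

The following construction takes two ideas from Jain and Stephan. One is to test the opponent on a single new datum [6, Proposition 12]. The other is to withhold an argument on which a conservative opponent's hypothesis has converged, and to use it as a signal to a set-driven learner [6, Theorem 16].

**Theorem 10** *Let $X\ne PVS$ be reduced and let $O$ be an $X$-learner. There is an anchored $\psi$ which $O$ does not $X$-learn. It is finite if $O$ is confident, and has weight at most $n$ if $O$ is $n$-limited. Furthermore:*

(A) *If $R\in X$, then $\psi$ has a $VS_0$-learner. If $P\in X$, it has a $VSR_0$-learner.*

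(B) *If $V\in X$, then $\psi$ has an $SR_1$-learner.*

(C) *If $S\in X$, then $\psi$ has a $VR_1$-learner. If moreover $\psi$ is finite, it has a $PVR_0$-learner.*

**Proof.** Start with $\sigma=(0,0)(1,1)$ and run the following stage repeatedly.

**Stage.**

0. Let $D=\mathrm{content}(\sigma)$ and compute $h=O(\sigma)$. Choose a fresh $w$. If $X$ contains $R$ or $P$, choose a second fresh number $z$. Otherwise let $z=w$.

1. Search in parallel for one of these two events:

   (i) $O(\sigma(w,0)\#^k)\ne h$ for some $k$;

   (ii) $h$ is an index, $D+(w,0)\subseteq\varphi_h$, and $\varphi_h(z)$ converges to some $c\in\{0,1\}$.

   If $S\in X$, first test (i) with $k=0$. If this test is negative, declare the datum $(w,0)$ *reserved* and search only for (ii).

   If (i) is found, append $(w,0)\#^k$ to $\sigma$ and end the stage. If (ii) is found, go to step 2.

2. Carry out the case which applies, and then end the stage.

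   (a) $V\notin X$. Append $(z,1-c)$ to $\sigma$.

   (b) $X\in\{VR,VSR\}$. If $S\in X$, declare $(z,c)$ reserved. Choose a fresh $u$, wait until $\varphi_h(u)$ converges, and append $(u,\overline{\varphi_h(u)})$ to $\sigma$.

   (c) $X\in\{V,VS\}$. Choose a fresh $u$. Search in parallel for a computation $\varphi_h(u)=0$ and for a $k$ with $O(\sigma(w,0)(u,0)\#^k)\notin\{h,?\}$. Append $(u,1)$ to $\sigma$ in the first event and $(u,0)$ in the second.

**Definition of $\psi$.** If every stage ends, $\psi$ is the union of the sets $D$. Otherwise, with the parameters of the last stage,
$$\psi=\begin{cases}
D+(w,0)&\text{if step 1 does not end;}\\
D+(z,c)&\text{if step 2(b) does not end;}\\
D+(w,0)+(u,0)&\text{if step 2(c) does not end.}
\end{cases}$$
A completed stage adds exactly one datum, and the arguments of these data increase. Hence $\psi$ is anchored.

**$O$ fails on $\psi$.** Whenever step 2 ends, $h$ is inconsistent with the datum appended. This needs an argument only for the second event of 2(c). There, $\varphi_h(u)=0$ would make $h$ consistent with $D+(w,0)+(u,0)$, and the output found would contradict the conservativeness of $O$. By (ii), it follows that *the stages which reach step 2 have pairwise different indices $h$.*

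If all stages end, then infinitely many end through (i), or infinitely many reach step 2. Either way $O$ diverges on the doubletext constructed for $\psi$. In particular, this does not happen if $O$ is confident.

If step 1 does not end, $O$ converges to $h$ on $\sigma(w,0)\#^\infty$. Since (ii) fails, either $h$ is not a correct index for $\psi$, or $z\neq w$ and $\varphi_h$ is not total. In the latter case $X$ contains $R$ or $P$, so $O$ fails in both cases.

If step 2(b) does not end, $\varphi_h$ extends $\psi$ but is not total. Being conservative, $O$ outputs only $h$ or $?$ on $\sigma(z,c)\#^\infty$ from $\sigma$ on. So it is not a recsep-identifier for $\psi$.

If step 2(c) does not end, $O$ eventually outputs only $h$ or $?$ on $\sigma(w,0)(u,0)\#^\infty$, and $h$ is inconsistent with $(u,0)$.

**The weight of $\psi$.** Every datum $(x,1)\in\psi$ with $x>1$ comes from a stage which reaches step 2, and each stage contributes at most one. An $n$-limited learner outputs at most $n$ different indices along a sequence. So if $O$ is $n$-limited, at most $n$ stages reach step 2.

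**Verification of (A).** Here $z\ne w$, and case (c) does not occur. Define a partial-recursive function $g$ as follows. Let $g(1)=1$. For each stage in which $h$ is an index, let $g(z)=\overline{\varphi_h(z)}$ if $V\notin X$, and $g(z)=\min(1,\varphi_h(z))$ if $V\in X$. If the stage chooses $u$, let $g(u)=\overline{\varphi_h(u)}$. On all other arguments let $g$ be $0$.

In every outcome $g$ extends $\psi$, and $g$ is total if $O$ is Popperian. The learner which always outputs one index of $g$ is as required.

**Verification of (B).** Let $g'(1)=1$. For each number $u$ chosen in step 2, let $g'(u)$ be the value appended for $u$, undefined if the stage does not end. On all other arguments let $g'$ be $0$. Unless the construction stays in step 2 forever, $g'$ is total and extends $\psi$.

Say that $E$ *signals* a stage if $z\in\mathrm{dom}(E)$, when $X\in\{VR,VSR\}$, or if the stage chooses $u$ and $w,u\in\mathrm{dom}(E)$, when $X\in\{V,VS\}$. By freshness, the stages signalled by $E$ can be computed from $E$. If there are none, the learner outputs a fixed index of $g'$. Otherwise it outputs $[D+(z,E(z))]$, with the parameters of the first stage signalled. This learner is set-driven.

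No subset of $\psi$ signals a stage which ends or which stays in step 1. So if no stage stays in step 2, the learner always outputs the index of $g'$. Otherwise it changes its mind once, to $[\psi]$.

**Verification of (C).** For a reserved datum $d$, let $D_d$ be the set $D$ of its stage. A reserved datum is never appended to $\sigma$. Hence an infinite $\psi$ contains no reserved datum. By inspection, a finite $\psi$ contains exactly one, say $d$, and $[D_d+d]$ is correct for it.

On a sequence of length $s$, the first learner simulates $s$ steps of the construction. It outputs $?$ until it finds a reserved datum $d$ in its input. It then outputs $[D_d+d]$ forever. This is the $PVR_0$-learner.

Next define $g''$ by $g''(1)=1$, and $g''(y)=0$ for every other number $y$ which is never chosen. For a chosen number $y$, wait until its stage ends. Then let $g''(y)=b$ if $(y,b)$ was appended, $g''(y)=1-b$ if $(y,b)$ was reserved, and $g''(y)=0$ if neither happened. The first two clauses agree when both apply. No reserved datum belongs to $g''$. If $\psi$ is infinite, then $g''$ is total and extends $\psi$.

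The second learner outputs a fixed index of $g''$ while the first learner outputs $?$, and copies the first learner afterwards. It abandons $g''$ only when a reserved datum has appeared, so it is conservative. It is the $VR_1$-learner. ∎

## 4 Diagonalizing Against Conservative Set-Driven Separation

Two situations are not covered by Theorem 10. In the first, a learner which is both Popperian and set-driven has to stay cheap. By condition (4), only bounded opponents can be defeated in this way, and a counting argument does so.

**Proposition 11** *Let $X\in\{VS,VSR,PVS\}$, let $n\ge1$ and let $O$ be an $n$-limited $X$-learner. There is a finite anchored $\psi$ of weight at most $n$ which $O$ does not $X$-learn, and which has a $PVR_0$-learner and a $PSR_1$-learner. If $X=VSR$, it also has a $VS_0$-learner. If $X=PVS$, it also has a $VSR_0$-learner.*

**Proof.** Take the least $m$ with $2^m>(2m+1)^{n-1}$, and let $Q=\{2,\dots,m+1\}$. For every $A\subseteq Q$ fix a *tag* $T_A$, consisting of $2n$ data with value $0$. The tags have pairwise disjoint domains above $m+1$. Let $U$ be the union of $\{0,1\}$, $Q$ and these domains. Let $\gamma_A$ be the characteristic function of $A\cup\{1\}$, restricted to $U$.

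Let $\mathcal F$ consist of the anchored functions $D$ of weight at most $n$ such that $D$ includes one or two tags, and $D\subseteq\gamma_A$ whenever $T_A\subseteq D$. The function $\psi$ will be taken from $\mathcal F$.

**Two learners for $\mathcal F$.** Fix an order of the tags. The first learner outputs $[\gamma_A]$ for the least tag $T_A$ included in the data, and $?$ if there is none. It $PSR$-learns every member of $\mathcal F$ with at most one mind change. The second learner keeps the first index output by the first learner. It $PVR$-learns every member of $\mathcal F$ without a mind change.

**Finding a failure of $O$.** For each $A\subseteq Q$, start with $D=\{(0,0),(1,1)\}\cup T_A$. While $O(D)$ is an index and some $d\in\gamma_A$ satisfies $O(D+d)\ne O(D)$, add the least such $d$ to $D$. Call the result $D_A$, and let $h_A=O(D_A)$.

Since $O$ is $n$-limited, at most $n$ data are added, and at most $n-1$ if $h_A\ne{?}$. These are too few to complete another tag, so $D_A\in\mathcal F$. If some $h_A$ is $?$, take $\psi=D_A$ for the first such $A$.

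Otherwise the restriction of each $D_A$ to $Q$ has at most $n-1$ data. There are at most $(2m+1)^{n-1}$ such restrictions, so one finds $A\ne B$ for which they coincide. As $\gamma_A$ and $\gamma_B$ agree outside $Q$, the union $E=D_A\cup D_B$ is included in both. It has weight at most $n-1$. It includes no third tag, because at most $2n-2$ data were added. Thus $E\in\mathcal F$. If $O(E)={?}$, take $\psi=E$.

Suppose now that $O(E)$ is an index. If $\gamma_A\subseteq\varphi_{h_A}$ and $\gamma_B\subseteq\varphi_{h_B}$, conservativeness gives $h_A=O(E)=h_B$. This is impossible, since $\gamma_A$ and $\gamma_B$ conflict. So there is a pair $(C,d)$ with $C\in\{A,B\}$ and $d\in\gamma_C-\varphi_{h_C}$. For every such pair, $D_C+d\in\mathcal F$ and $O(D_C+d)=h_C$, so $O$ does not learn $D_C+d$. If $X=VS$, take this function as $\psi$.

**The constant learner.** If $X\ne VS$, define $\psi$ together with a partial-recursive function $g$. Carry out the computations above. If an output $?$ determines $\psi$, let $g=\varphi_{[\psi]}$. Otherwise enumerate $E$ into $g$, and wait until $\varphi_{h_A}$ and $\varphi_{h_B}$ converge on all of $U$.

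If the wait ends, compute a pair $(C,d)$ as above, take $\psi=D_C+d$, and extend $g$ to $\varphi_{[E+d]}$. If it does not end, take $\psi=D_C$ for a $C\in\{A,B\}$ such that $\varphi_{h_C}$ is not total. This can happen only for $X=VSR$, and then $O$ is not a recsep-identifier for $\psi$.

In all cases $g$ extends $\psi$, and $g$ is total if $O$ is Popperian. Constantly outputting an index of $g$ gives the remaining learner. ∎

In the second situation, a recsep-identifier without mind changes has to be retained while all $VSR$-learners are defeated. Condition (8) shows that a set-driven learner must then be allowed a mind change.

**Proposition 12** *Let $O$ be a $VS$-learner. There is an anchored $\psi$ which $O$ does not $VSR$-learn, and which has a $VR_0$-learner, a $VS_1$-learner and an $SR_1$-learner.*

**Proof.** Two functions are built at once, differing only at the argument 2. Start with $D=\{(0,0),(1,1)\}$ and run the following stage repeatedly.

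**Stage.**

1. Compute $h_v=O(D+(2,v))$ for $v=0,1$. Choose fresh $w,w'$ and let $E=D+(w,0)+(w',0)$. Wait until, for both $v$, the output $h_v$ is an index consistent with $D+(2,v)$ and $\varphi_{h_v}$ converges on $w$ and $w'$. If $\varphi_{h_v}(y)\ne0$ for some $v$ and some $y\in\{w,w'\}$, add $(y,0)$ to $D$ for one such $y$ and end the stage.
2. If $O(E+(2,v))={?}$ for some $v$, halt the construction.
3. Declare $E$ *reserved*. Compute $h=O(E)$ and choose a fresh $u$. Wait until $h$ is an index consistent with $E$, $\varphi_h(2)\in\{0,1\}$, and $\varphi_h(u)$ converges. Add $(u,\overline{\varphi_h(u)})$ to $D$ and end the stage.

**Definition of $\psi$ and failure of $O$.** Every completed stage adds a datum with which $h_0$ or $h_1$ is inconsistent. This is clear if the stage ends in step 1. If it ends in step 3, let $v=\varphi_h(2)$. Both $h$ and $h_v$ are outputs of $O$ on subsets of $E+(2,v)$, and both are consistent with $E+(2,v)$. As $O(E+(2,v))\ne{?}$, conservativeness gives $h=h_v$, which proves the claim.

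There are four outcomes.

- All stages end. Choose $v$ such that $h_v$ is inconsistent with the added datum in infinitely many stages. Let $\psi$ be the union of the sets $D+(2,v)$. On a doubletext passing through these sets, $O$ outputs an incorrect index infinitely often.
- Step 1 does not end. Some $h_v$ is not an index of a total extension of $D+(2,v)$. Let $\psi=D+(2,v)$.
- The construction halts. Let $\psi=E+(2,v)$ for a $v$ found in step 2, so that $O(\psi)={?}$.
- Step 3 does not end. Let $\psi=E$. Then $O(\psi)$ is not a correct index of a total function.

In every outcome $O$ fails to $VSR$-learn $\psi$. The arguments added to $D$ increase, so $\psi$ is anchored. Note also that $\psi$ does not include the set $E$ of any completed stage.

**The three learners.** Let $g(1)=1$ and let $g(2)$ be undefined. For each number $u$ chosen in step 3, let $g(u)$ be the value added for it, if any. On all other arguments let $g$ be $0$. Put $g_v=g\cup\{(2,v)\}$. In the first three outcomes, $\psi$ contains a datum $(2,v)$, and $g_v$ is total and extends $\psi$. In the fourth outcome, $2\notin\mathrm{dom}(\psi)$ and $g$ extends $\psi$.

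The $VS_1$-learner outputs an index of $g$ until a datum $(2,v)$ appears, and then an index of $g_v$. It is conservative because $g(2)$ is undefined.

The $SR_1$-learner outputs an index of $g_v$ if its data contain $(2,v)$. Otherwise it outputs $[E]$ for the first stage whose set $E$ is included in the data, and $?$ if there is none. This test is decidable by freshness, and on $\psi$ at most one stage passes it.

The $VR_0$-learner simulates the construction while reading data. It outputs $?$ until its data contain some $(2,v)$ or include a set $E$ found to be reserved. It then outputs an index of $g_v$, or $[E]$, respectively, and keeps that output. On $\psi$, only the first event occurs in the first three outcomes, and only the second occurs in the fourth. ∎

## 5 Realizing a Cost Function

As in [6], each opponent is defeated on its own block $U_x=\{\langle x,y\rangle:y\in\mathbb N\}$. Let $I\subseteq\mathbb N$, and let an anchored function $\psi_x$ be given for each $x\in I$. The *associated class* consists of the recursive, pairwise disjoint sets
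$$\{\langle x,y\rangle:\psi_x(y)=b\},\qquad x\in I,\ b\in\{0,1\}.$$

For a possibly partial machine $M$, define $M^x$ as follows. It replaces each number $y$ in its input by $\langle x,y\rangle$ and runs $M$. It passes on $?$, and turns an index $i$ into an index, computed from $i$ and $x$, of $y\mapsto\varphi_i(\langle x,y\rangle)$.

**Lemma 13** *Let $\mathcal C$ be the associated class.*

(a) *If $M$ is an $X$-learner, confident or $n$-limited, then so is $M^x$. If $M$ $X$-sep-identifies $\mathcal C$ and $x\in I$, then $M^x$ $X$-learns $\psi_x$.*

(b) *Let $A_0,A_1,\dots$ be a uniformly recursive family of $Y$-learners such that $A_x$ $Y$-learns $\psi_x$ for each $x\in I$. Then some learner $N$ $Y$-sep-identifies $\mathcal C$. It is confident if all $A_x$ are. It makes at most $k$ mind changes on $\mathcal C$ if, for each $x\in I$, the learner $A_x$ makes at most $k$ on $\psi_x$.*

**Proof.** (a) The translation of indices preserves totality and correctness. A translated index is consistent with the data exactly when the original index is consistent with the coded data. All claims follow.

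(b) Call $\langle x,0\rangle$ and $\langle x,1\rangle$ the *anchors* of $U_x$. A sequence is *good* if each side shows exactly one anchor, and only numbers from the block of that anchor. Along any doubletext, the good initial segments form an interval on which the anchors are constant. On sequences which are not good, $N$ outputs $?$.

Consider a good sequence with anchor $\langle x,a\rangle$ on side 0 and $\langle x',a'\rangle$ on side 1. If $x\ne x'$, then $N$ outputs a canonical index of the characteristic function of $U_{x'}$. If $x=x'$, then $N$ replaces each $\langle x,y\rangle$ by $y$, exchanges the sides if $a=1$, and runs $A_x$. It passes on $?$. It turns an index $i$ into an index of the function which is $0$ outside $U_x$ and maps $\langle x,y\rangle$ to $\varphi_i(y)$, with the values $0$ and $1$ of $\varphi_i$ exchanged if $a=1$.

This translation preserves totality and correctness. On good sequences it preserves both consistency and inconsistency. Goodness depends only on the content. Hence $N$ inherits (P), (V), (S) and confidence. On a doubletext for two members of $\mathcal C$, all sufficiently long initial segments are good. This gives the claims on learning and mind changes. ∎

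**Proof of Theorem 5.** Necessity was shown in Propositions 8 and 9. Let $f$ satisfy (1)–(8). It suffices to find a class $\mathcal C$ whose cost function agrees with $f$ on the reduced sets.

**Construction of $\mathcal C$.** Call a reduced set $X$ *active* if $f(X)>0$, with two exceptions: $PS$ is not active if $f(PS)=\infty$, and $PVS$ is not active if $f(PVS)\ge\mathrm{lim}$.

Let $M_0,M_1,\dots$ enumerate the partial-recursive maps from sequences to $\mathbb N\cup\{?\}$. Consider the triples $(X,n,e)$ such that $X$ is active, $n\ge1$, $e\in\mathbb N$, and $n=f(X)$ whenever $f(X)\in\mathbb N$. As $f$ is a finite object, these triples can be coded effectively by a recursive set of numbers $x$.

Put the code $x$ of $(X,n,e)$ into $I$ if $O=M_e^x$ is an $X$-learner which is $n$-limited in case $f(X)\le\mathrm{conf}$, and confident in case $f(X)=\mathrm{lim}$. For $x\in I$, obtain $\psi_x$ by applying to $O$:

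- Proposition 11, if $X\in\{VS,VSR,PVS\}$ and $f(X)\le\mathrm{conf}$;
- Proposition 12, if $X=VSR$, $f(X)=\infty$ and $f(R)=0$;
- Theorem 10, in all other cases.

Then $\psi_x$ is finite if $f(X)\le\mathrm{lim}$, and has weight at most $n$ if $f(X)\le\mathrm{conf}$. Let $\mathcal C$ be the associated class.

**The lower bound.** Suppose that $X$ is active and $c_{\mathcal C}(X)<f(X)$. Then some $M_e$ $X$-sep-identifies $\mathcal C$. If $f(X)=\mathrm{lim}$, it can be chosen confident. If $f(X)\le\mathrm{conf}$, Lemma 4 allows it to be chosen $n$-limited for some $n$, with $n=f(X)$ when $f(X)\in\mathbb N$. By Lemma 13(a), the code $x$ of a corresponding triple lies in $I$, and $M_e^x$ $X$-learns $\psi_x$. This contradicts the choice of $\psi_x$.

The two exceptions reduce to active sets. If $f(PS)$ or $f(PVS)$ is $\infty$, then $f(P)=\infty$ by (1) and (3). If $f(PVS)=\mathrm{lim}$, then $f(PS)=\mathrm{lim}$ by (1) and (4). Since $c_{\mathcal C}$ is monotone, $c_{\mathcal C}\ge f$ on all reduced sets.

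**The upper bound.** Fix a reduced $Y$ with $f(Y)\ne\infty$. Learners $A_x$ for Lemma 13(b) will be chosen without reference to membership in $I$. If $x$ codes no triple, $A_x$ always outputs $?$. Otherwise let $x$ code $(X,n,e)$.

*Case 1: $f(Y)\ge f(X)$.* Let $A_x(\sigma)=[\mathrm{content}(\sigma)]$. This is a $PVS$-learner. It $PVSR$-learns every finite anchored function, with at most as many mind changes as the weight. For $x\in I$, the function $\psi_x$ is finite. If $f(Y)\le\mathrm{conf}$, then $A_x$ makes at most $n$ mind changes on it. If $f(Y)\in\mathbb N$, then moreover $n=f(X)\le f(Y)$.

*Case 2: $f(Y)<f(X)$.* The result used to define $\psi_x$ provides a $Z_k$-learner with $Y\subseteq Z$ and $k\le f(Y)$, as is verified next. Take it as $A_x$.

If Proposition 12 was used, then $f(P)=\infty$ by (1)–(3), so $Y$ is a proper subset of $VSR$. If $S\notin Y$, take the $VR_0$-learner. If $S\in Y$, take the $VS_1$- or $SR_1$-learner. This is permitted because $f(S)>0$ by (8).

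The other possibilities are listed in the table. Its second column contains all reduced $Y$ for which (1) and (2) allow $f(Y)<f(X)$; for $X=\emptyset$ there are none. In addition, $Y\ne PS$ if $f(X)=\mathrm{lim}$, by (4), and $P\notin Y$ if $f(X)=\infty$, by (3). Each entry with subscript 1 is followed by the reason why $f(Y)\ge1$.

| $X$ | $Y$ | $f(X)\le\mathrm{conf}$ | $f(X)=\mathrm{lim}$ | $f(X)=\infty$ |
|---|---|---|---|---|
| $R$ | $\subseteq VS$ | $VS_0$ | $VS_0$ | $VS_0$ |
| $P$ | $\subseteq VSR$ | $VSR_0$ | $VSR_0$ | $VSR_0$ |
| $V$ | $\subseteq SR$ | $SR_1$, (5) | $SR_1$, (5) | $SR_1$, (5) |
| $VR$ | $\subseteq VS$ | $VS_0$ | $VS_0$ | $VS_0$ |
| $VR$ | $R,\ SR$ | $SR_1$, (5) | $SR_1$, (5) | $SR_1$, (5) |
| $S$ | $\subseteq PVR$ | $PVR_0$ | $PVR_0$ | $VR_1$, (6) |
| $SR$ | $\subseteq VS$ | $VS_0$ | $VS_0$ | $VS_0$ |
| $SR$ | $R,\ VR,\ P$ | $PVR_0$ | $PVR_0$ | $VR_1$, (7) |
| $PS$ | $\subseteq VSR$ | $VSR_0$ | $VSR_0$ | not active |
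| $PS$ | $P$ | $PVR_0$ | $PVR_0$ | not active |
| $VS$ | $\subseteq PVR$ | $PVR_0$ | $PVR_0$ | $VR_1$, (6) |
| $VS$ | $S,\ SR,\ PS$ | $PSR_1$, (5) | $SR_1$, (5) | $SR_1$, (5) |
| $VSR$ | $\subseteq VS$ | $VS_0$ | $VS_0$ | $VS_0$ |
| $VSR$ | $R,\ VR,\ P$ | $PVR_0$ | $PVR_0$ | $VR_1$, $f(R)>0$ |
| $VSR$ | $SR,\ PS$ | $PSR_1$, (5) | $SR_1$, (5) | $SR_1$, (5) |
| $PVS$ | $\subseteq VSR$ | $VSR_0$ | not active | not active |
| $PVS$ | $P$ | $PVR_0$ | not active | not active |
| $PVS$ | $PS$ | $PSR_1$, (5) | not active | not active |

The $A_x$ form a uniformly recursive family of $Y$-learners, and $A_x$ $Y$-learns $\psi_x$ for each $x\in I$. If $f(Y)\in\mathbb N$, it does so with at most $f(Y)$ mind changes. If $f(Y)=\mathrm{conf}$, apply Lemma 4 with the bound $n$ in Case 1 and the bound $1$ in Case 2. This makes every $A_x$ confident without affecting its success on $\psi_x$.

Lemma 13(b) now gives $c_{\mathcal C}(Y)\le f(Y)$. Hence $c_{\mathcal C}=f$, and every member of $\mathcal C$ is recursive. ∎

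## References

[1] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] John Case and Carl Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[4] Vanja Doskoč and Timo Kötzing. Normal forms for (semantically) witness-based learners in inductive inference. arXiv:2010.09461, 2020.

[5] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[6] Sanjay Jain and Frank Stephan. Learning how to separate. *Theoretical Computer Science*, 313:209–228, 2004.

[7] Efim Kinber and Frank Stephan. Language learning from texts: mind changes, limited memory and monotonicity (extended abstract). In *Annual Conference on Computational Learning Theory* (COLT 1995), pages 182–189, 1995.

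[8] Timo Kötzing and Raphaela Palenta. A map of update constraints in inductive inference. arXiv:1404.7527, 2014.

[9] Steffen Lange and Thomas Zeugmann. Trading monotonicity demands versus mind changes. In *Computational Learning Theory: Second European Conference* (EuroCOLT 1995), volume 904 of *Lecture Notes in Artificial Intelligence*, pages 125–139. Springer-Verlag, 1995.
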